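\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\begin{document}
\title{Dot Product Dimension and Matrix Factorization:\\ A Proof of the $n/2$ Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dot product representation gives each vertex of a network one vector, so that the edges are exactly the pairs whose inner product reaches a positive threshold.
In 1998, Fiduccia, Scheinerman, Trenk and Zito~\cite{FSTZ} conjectured that every network on $n$ vertices has such a representation in dimension at most $n/2$.
We prove this conjecture for all $n$. The bound $\lfloor n/2\rfloor$ is best possible.
Two steps of the proof resemble the matrix factorization analysis of LINE~\cite{WWY}, which treats the inner products as independent variables and obtains the embedding by factoring the resulting matrix.
We show that enough of this independence survives in dimension $\lfloor n/2\rfloor$ to put every product on the correct side of the threshold.
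\end{abstract}

\section{Notation and Definition}
A network $\mathcal G=(\mathcal V,\mathcal E)$ is a finite simple undirected graph, and $n=|\mathcal V|$.
For distinct vertices, let $S_{uv}=1$ if $uv\in\mathcal E$ and $S_{uv}=-1$ otherwise.
We write $N(U)$ for the set of vertices with a neighbor in $U$.

A \emph{representation} of $\mathcal G$ in dimension $r\ge0$ is a family of vectors $x_u\in\mathbb R^r$ such that
\begin{equation}\label{rep}
S_{uv}\,(x_u^Tx_v-1)>0\qquad\text{for all }u\ne v .
\end{equation}
The \emph{dot product dimension} $\rho(\mathcal G)$ is the least such $r$.\footnote{The definition in~\cite{FSTZ} allows $x_u^Tx_v=1$ on edges. Multiplying all vectors by a number slightly above $1$ gives Eq.~\ref{rep}. We allow $r=0$ for edgeless networks.}
Appending zeros gives a representation in every larger dimension.

This quantity has a direct meaning for first-order LINE~\cite{LINE}. Let $\sigma$ be the sigmoid function, and give each pair the local objective\footnote{This differs from~\cite{LINE,WWY} in two ways: only non-edges serve as negative samples, and the shift $\theta$ is trained.}
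\begin{equation}\label{local}
\ell(u,v)=\log\sigma\big(S_{uv}(x_u^Tx_v-\theta)\big),\qquad \theta>0 .
\end{equation}
All local objectives can approach their supremum $0$ together if and only if $r\ge\rho(\mathcal G)$.
Indeed, given a representation, take the vectors $Lx_u$ and $\theta=L^2$ with $L\to\infty$. Conversely, if every $\ell(u,v)$ exceeds $-\log2$, the vectors $x_u/\sqrt\theta$ satisfy Eq.~\ref{rep}.

A \emph{balanced quadruple} is a set of four vertices on which $S_{uv}=\varepsilon_u\varepsilon_v$ for some signs $\varepsilon_u\in\{\pm1\}$.
Equivalently, it induces $K_4$, a triangle plus an isolated vertex, or two disjoint edges ($2K_2$).
A \emph{biclique} is a vertex set on which $S_{uv}=-\varepsilon_u\varepsilon_v$ for some signs.
Equivalently, it splits into two independent sets, possibly one of them empty, with all edges between them present.
\emph{Switching}~\cite{Seidel} replaces every $S_{uv}$ by $\delta_u\delta_vS_{uv}$, where $\delta_u\in\{\pm1\}$. It preserves the balanced quadruples and the bicliques.

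\section{Proof}
Fiduccia et al.~\cite{FSTZ} proved that $\rho(\mathcal G)\le n/2$ for bipartite networks and that $\rho(K_{m,m})=m$. They conjectured the upper bound for all networks.
Li and Chang~\cite{LC} confirmed it for chordal graphs, $P_4$-sparse graphs and graphs of girth at least five; see~\cite{JPV} for an overview.
The best published general bound known to us is $n-\sqrt n$, due to Reiterman, R\"odl and \v{S}i\v{n}ajov\'a~\cite{RRS}, who allow an arbitrary real threshold.
When each vertex has two vectors, as in second-order LINE, Alon, Frankl and R\"odl~\cite{AFR} obtained dimension $(1/2+o(1))n$, but their factorization need not be positive semidefinite.

Following Levy and Goldberg~\cite{LG}, Wang, Wang and Ye~\cite{WWY} analyze LINE by assuming that the products $x_u^Tx_v$ can be chosen independently. The embedding then factors the matrix of pairwise optima.
Two exact statements in our proof resemble this assumption: one vector can be given $r$ prescribed products, and a matrix chosen entry by entry can be approximately factored if it obeys one linear equation for each pair of certain vertex blocks.

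\medskip
\noindent\textbf{Theorem.} \emph{Every network on $n$ vertices satisfies $\rho(\mathcal G)\le\lfloor n/2\rfloor$.}
\medskip

We use induction on $n$, the case $n=0$ being trivial. Networks with a balanced quadruple are treated first, and the remaining networks second. Two facts are needed.

\paragraph{Independence.}
Eq.~\ref{rep} is an open condition. After a small perturbation of a representation in $\mathbb R^r$, every set of at most $r$ of its vectors is linearly independent.
Hence, for any set $Z$ of at most $r$ vertices, the products $z^Tx_i$ $(i\in Z)$ can be prescribed arbitrarily by choosing $z\in\mathbb R^r$.

\paragraph{Extension.}
Let $H\subseteq\mathcal V$, and let $x_i\in\mathbb R^r$ represent $\mathcal G-H$.
Suppose there are vectors $p_u\in\mathbb R^r$, $y_u\in\mathbb R^k$ $(u\in H)$ and $t_i\in\mathbb R^k$ $(i\notin H)$ such that
\begin{equation}\label{ext}
S_{uv}\,y_u^Ty_v>0,\qquad S_{ui}\,(p_u^Tx_i+y_u^Tt_i)>0
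\end{equation}
for all distinct $u,v\in H$ in the first inequality, and all $u\in H$, $i\notin H$ in the second. Then $\rho(\mathcal G)\le r+k$.

To see this, scale all $p_u$ and $t_i$ by a common positive factor, so that the second expression in Eq.~\ref{ext} always exceeds $1$.
Give $u\in H$ the vector $(p_u,Ly_u)$ and $i\notin H$ the vector $(x_i,t_i/L)$.
Products between $H$ and its complement do not depend on $L$ and satisfy Eq.~\ref{rep}.
As $L\to\infty$, products inside $H$ tend to $S_{uv}\cdot\infty$, and products outside $H$ tend to their old values. So a large $L$ gives a representation.

In particular, adding one vertex $u$ costs at most one dimension, as is well known~\cite{FSTZ}: take $p_u=0$, $y_u=1$ and $t_i=S_{ui}$.

\subsection{Factorization of Networks with a Balanced Quadruple}\label{with}
Let $H$ be a balanced quadruple with signs $\varepsilon_u$. Put $n'=n-4$ and $r=\lfloor n'/2\rfloor$.
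By induction, $\mathcal G-H$ has a representation $x_i\in\mathbb R^r$, which we take to have the independence property.
We will add the four vertices of $H$ using only two new dimensions.

For $u\in H$ and $i\notin H$, define $\pi_u(i)=\varepsilon_uS_{ui}$. We classify $i$ by these four signs:
\begin{itemize}
\item $i\in C_0$ if all four signs agree;
\item $i\in C_u$ if $\pi_u(i)$ differs from the other three;
\item $i\in D_{uv}$ if $\pi_u(i)=\pi_v(i)$ and the other two signs are opposite to these.
\end{itemize}
Number $H$ as $1,2,3,4$ so that $|C_1|\le|C_2|\le|C_3|\le|C_4|$.
The eight classes $C_0,\dots,C_4,D_{12},D_{13},D_{14}$ partition $\mathcal V\setminus H$.

We claim that the vertices of $H$ can be named $a,b,c,d$ so that both sets
\begin{equation}\label{loads}
Z=C_a\cup C_b\cup D_{ad},\qquad W=C_a\cup C_b\cup D_{ab}
\end{equation}
have size at most $n'/2$, and hence at most $r$.

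Suppose first that $|C_1|+|C_2|+|D_{12}|\le n'/2$. Take $(a,b)=(1,2)$, and name the other two vertices so that $|D_{ad}|\le|D_{ac}|$.
Then $|W|\le n'/2$ by assumption. Also, $Z$ is disjoint from $C_c\cup C_d\cup D_{ac}$ and no larger than that set, so $|Z|\le n'/2$.
In the remaining case, take $(a,b,c,d)=(1,3,2,4)$. Since $|C_1|\le|C_4|$,
\[
|Z|,\,|W|\ \le\ |C_3|+|C_4|+|D_{13}|+|D_{14}|\ <\ n'/2 .
\]
This proves the claim.

By independence, we can choose $z\in\mathbb R^r$, and afterwards $w\in\mathbb R^r$, as follows (an empty maximum is $0$):
\begin{equation}\label{zw}
\begin{aligned}
z^Tx_i&=\pi_a(i)&&(i\in Z),&\qquad \lambda&=1+\max_{i\notin H}|z^Tx_i|,\\
w^Tx_i&=3\lambda\,\pi_c(i)&&(i\in W),&\qquad \mu&=1+\max_{i\notin H}|w^Tx_i|.
\end{aligned}
\end{equation}
Put $\eta=1/(4\mu)\le1/4$, and define
\begin{equation}\label{py}
\begin{aligned}
p_a&=\varepsilon_az,& p_b&=-\varepsilon_bz,& p_c&=\varepsilon_cw,& p_d&=\varepsilon_dw,\\
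y_a&=\varepsilon_a(1,\eta),& y_b&=\varepsilon_b(1,-\eta),& y_c&=\varepsilon_c(2,1),& y_d&=\varepsilon_d(2,-1).
\end{aligned}
\end{equation}
The vectors $(1,\pm\eta)$ and $(2,\pm1)$ have pairwise positive products. As $S_{uv}=\varepsilon_u\varepsilon_v$ on $H$, the first condition of Eq.~\ref{ext} holds.

The second condition is a separate problem for each $i\notin H$.
Write $\zeta=\pi_a(i)z^Tx_i$, $\omega=\pi_a(i)w^Tx_i$ and $t_i=\pi_a(i)(\alpha,\beta)$.
For $u=a,b,c,d$, the numbers $\pi_a(i)\varepsilon_u(p_u^Tx_i+y_u^Tt_i)$ form the vector
\begin{equation}\label{F}
F=(\alpha+\eta\beta+\zeta,\ \ \alpha-\eta\beta-\zeta,\ \ 2\alpha+\beta+\omega,\ \ 2\alpha-\beta+\omega).
\end{equation}
We need its entry $u$ to have the sign $\pi_a(i)\pi_u(i)$. The table gives a solution for each class.
In the first four rows, $K$ is sufficiently large and $O(1)$ denotes a vector independent of $K$.
The last four rows use Eq.~\ref{zw}, together with $|\zeta|<\lambda$ and $|\omega|<\mu$.
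\[
\begin{array}{c|c|c|l}
\text{class}&\text{required signs}&(\alpha,\beta)&F\\ \hline
C_0&(+,+,+,+)&(K,0)&K(1,1,2,2)+O(1)\\
C_d&(+,+,+,-)&(K,3K)&K(1+3\eta,\,1-3\eta,\,5,\,-1)+O(1)\\
C_c&(+,+,-,+)&(K,-3K)&K(1-3\eta,\,1+3\eta,\,-1,\,5)+O(1)\\
D_{ac}&(+,-,+,-)&(0,K)&K(\eta,-\eta,1,-1)+O(1)\\
D_{ab}&(+,+,-,-)&(\lambda,0)&(\lambda+\zeta,\,\lambda-\zeta,\,-\lambda,\,-\lambda)\\
D_{ad}&(+,-,-,+)&(0,-\mu)&(3/4,\,-3/4,\,\omega-\mu,\,\omega+\mu)\\
C_b&(+,-,+,+)&(0,0)&(1,-1,3\lambda,3\lambda)\\
C_a&(+,-,-,-)&(0,0)&(1,-1,-3\lambda,-3\lambda)
\end{array}
\]

Thus Eq.~\ref{ext} holds with $k=2$, and we conclude:
\begin{equation}\label{first}
\rho(\mathcal G)\le\Big\lfloor\frac{n-4}{2}\Big\rfloor+2=\Big\lfloor\frac n2\Big\rfloor .
\end{equation}

\subsection{Factorization of Networks without a Balanced Quadruple}
Now let $\mathcal G$ have $n\ge1$ vertices and no balanced quadruple.
We will divide $\mathcal V$ into small blocks, at least $\lceil n/2\rceil$ of which save one dimension each. We then choose the products between blocks and factor the resulting matrix.

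One case can be removed at once; it corresponds to the crown reduction for vertex covers~\cite{CFJ}.
Suppose a nonempty independent set $U$ has $|N(U)|\le|U|$.
Represent $\mathcal G-(U\cup N(U))$ by induction, give the vertices of $U$ the zero vector, and add the vertices of $N(U)$ one at a time.
This uses at most $\lfloor(n-|U|-|N(U)|)/2\rfloor+|N(U)|\le\lfloor n/2\rfloor$ dimensions. So we may assume
\begin{equation}\label{expand}
|N(U)|\ge|U|+1\qquad\text{for every nonempty independent set }U .
\end{equation}

\paragraph{A biclique on half of the vertices.}
We show that $\mathcal G$ has a biclique of size at least $n/2$.\footnote{The structure behind this step is known. See Frankl and F\"uredi~\cite{FF}, and Chung et al.~\cite{CGTT} for graphs with no triangle and no induced $2K_2$. We prove the part that we need.}
Switching preserves both the hypothesis and this conclusion. For this step only, fix a vertex $o$ and switch with $\delta_o=1$ and $\delta_u=S_{ou}$, so that $o$ is adjacent to all other vertices.
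Then $\mathcal G'=\mathcal G-o$ has no triangle and no induced $2K_2$.

If $\mathcal G'$ is bipartite, its larger side together with $o$ is the desired biclique.
Otherwise, take a shortest odd cycle of $\mathcal G'$. It is induced. It has length five, because longer induced odd cycles contain an induced $2K_2$. Call it $c_0c_1c_2c_3c_4$, with indices modulo $5$.

No vertex of $\mathcal G'$ is adjacent to two consecutive cycle vertices.
No vertex $u$ has exactly one neighbor $c_k$ on the cycle, since $uc_k$ and $c_{k+2}c_{k+3}$ would induce $2K_2$.
Hence each vertex of $\mathcal G'$ lies in one of six sets: $A_k$, if its neighbors on the cycle are $c_{k-1}$ and $c_{k+1}$, or $A_*$, if it has none. These sets have three properties.
\begin{itemize}
\item $A_k\cup A_{k+2}$ is independent, because all of its vertices are adjacent to $c_{k+1}$.
\item Every $u\in A_k$ is adjacent to every $v\in A_{k+1}$. Otherwise $uc_{k-1}$ and $vc_{k+2}$ would induce $2K_2$.
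\item Every $u\in A_*$ is isolated in $\mathcal G'$. An edge $uv$ with $v\in A_*\cup A_k$ would induce $2K_2$ with $c_{k+2}c_{k+3}$.
\end{itemize}
Therefore the ten sets
\[
(A_*\cup A_k\cup A_{k+2})\cup\{o\},\qquad (A_k\cup A_{k+2})\cup A_{k+1}\qquad(k=0,\dots,4)
\]
are bicliques. Every vertex lies in exactly five of them, so one has size at least $n/2$.

Returning to the original network, we obtain disjoint independent sets $I$ and $J$, with all edges between them present, such that
\begin{equation}\label{IJ}
I\ne\emptyset,\qquad |I|+|J|\ge\lceil n/2\rceil .
\end{equation}

\paragraph{A matching.}
Let $\mathcal G^*=\mathcal G$ if $n$ is even. If $n$ is odd, obtain $\mathcal G^*$ by deleting one vertex of $I$.
By Tutte's theorem~\cite{Tutte}, $\mathcal G^*$ has a perfect matching provided that, for every vertex set $X$, the graph $\mathcal G^*-X$ has at most $|X|$ components of odd order.

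Since there is no induced $2K_2$, at most one component of $\mathcal G^*-X$ contains an edge.
The set $U$ of isolated vertices of $\mathcal G^*-X$ has at most $|X|+1$ neighbors in $\mathcal G$, so $|U|\le|X|$ by Eq.~\ref{expand}.
Thus there are at most $|X|+1$ odd components. Their number has the parity of $|X|$, because $\mathcal G^*$ has even order, and so it is at most $|X|$.

Hence $\mathcal G^*$ has a perfect matching. At least $\lceil n/2\rceil-|I|$ of its edges avoid $I$. This is immediate for even $n$. For odd $n$, at most $|I|-1$ of its $(n-1)/2$ edges meet $I$.

\paragraph{The blocks.}
Choose $q=\max(0,\lceil n/2\rceil-|I|)$ matching edges that avoid $I$. Each has at most one end in $J$, and $q\le|J|$ by Eq.~\ref{IJ}.
A chosen edge with an end in $J$ becomes a block.
To the other chosen edges we can assign distinct vertices of $J$ that lie on no chosen edge.
Suppose $j$ is assigned to $uu'$. If $j$ is adjacent to an end, say $u$, then $\{u,j\}$ becomes a block. Otherwise $\{u,u',j\}$ becomes a block.
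Each of these $q$ disjoint blocks contains exactly one vertex of $J$, which we call its \emph{root}.

Each vertex of $I$ forms a block by itself and is the root of that block.
Every remaining vertex forms a block without a root. The number of rooted blocks is
\begin{equation}\label{count}
m=|I|+q\ge\lceil n/2\rceil .
\end{equation}

Place the blocks in mutually orthogonal spaces, using the following vectors $y_u$.
\[
\begin{array}{l|c|c|c}
\text{block}&\text{space}&\text{vectors}&\text{dependency }\kappa\\ \hline
(i),\ i\in I&\mathbb R^0&0&(1)\\
(u,j)&\mathbb R^1&1,\ 2&(2,-1)\\
(u,u',j)&\mathbb R^2&(1,0),\ (4,1),\ (-1,-1)&(3,-1,-1)\\
\text{unrooted vertex}&\mathbb R^1&1&\text{none}
\end{array}
\]
For distinct vertices of one block we have $S_{uv}\,y_u^Ty_v>0$; recall that $uu'$ is the only edge of a three-vertex block.
Let $Y$ be the $(n-m)\times n$ matrix with columns $y_u$. It has full row rank. Its kernel is spanned by the dependencies $\kappa_1,\dots,\kappa_m$ of the rooted blocks, extended by zeros.

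The entries of each $\kappa_s$ sum to $1$, and their absolute values sum to at most $5$.
The entry at the root is $1$ for a root in $I$ and $-1$ for a root in $J$.
Since $I\cup J$ is a biclique with sides $I$ and $J$, the roots $g_s,g_t$ of two different blocks satisfy
\begin{equation}\label{roots}
S_{g_sg_t}\,\kappa_s(g_s)\,\kappa_t(g_t)=-1 .
\end{equation}

\paragraph{The matrix.}
We define a symmetric $n\times n$ matrix $M$ entry by entry. Inside each block, including the diagonal, set $M_{uv}=0$.
For vertices in different blocks, set
\begin{equation}\label{M}
M_{uv}=1+S_{uv}P_{uv}.
\end{equation}
Here $P_{uv}=1/25$, unless both vertices are roots. For two roots, put
\begin{equation}\label{P}
P_{g_sg_t}=1+\frac1{25}\sum_{(u,v)\ne(g_s,g_t)}S_{uv}\,\kappa_s(u)\,\kappa_t(v),
\end{equation}
where $u$ runs over block $s$ and $v$ over block $t$.
The sum has absolute value at most $5\cdot5-1=24$, so every $P_{uv}$ is positive.
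Thus each entry between different blocks lies strictly on the correct side of $1$.

For $s\ne t$, Eqs.~\ref{roots}--\ref{P} give
\begin{equation}\label{kernel}
\kappa_s^TM\kappa_t=1-P_{g_sg_t}+\frac1{25}\sum_{(u,v)\ne(g_s,g_t)}S_{uv}\,\kappa_s(u)\,\kappa_t(v)=0 .
\end{equation}
Also $\kappa_s^TM\kappa_s=0$, because $M$ vanishes inside blocks.

\paragraph{The factorization.}
Let $\Pi=Y^T(YY^T)^{-1}Y$ be the orthogonal projection onto the row space of $Y$.
We have just shown that $(\mathrm{Id}-\Pi)M(\mathrm{Id}-\Pi)=0$.
Hence the $(n-m)\times n$ matrix $Q=(YY^T)^{-1}YM(\mathrm{Id}-\Pi/2)$ satisfies
\[
Y^TQ+Q^TY=\Pi M+M\Pi-\Pi M\Pi=M .
\]
For $V=LY+Q/L$ it follows that
\begin{equation}\label{factor}
V^TV=L^2\,Y^TY+M+L^{-2}\,Q^TQ .
\end{equation}
Let $L\to\infty$. For distinct vertices of one block, $(V^TV)_{uv}$ tends to $S_{uv}\cdot\infty$.
For vertices of different blocks, it tends to $M_{uv}=1+S_{uv}P_{uv}$.
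So the columns of $V$ satisfy Eq.~\ref{rep} when $L$ is large, and Eq.~\ref{count} gives
\begin{equation}\label{second}
\rho(\mathcal G)\le n-m\le\Big\lfloor\frac n2\Big\rfloor .
\end{equation}

Eqs.~\ref{first} and~\ref{second} complete the induction and prove the Theorem.
By~\cite{FSTZ}, a network containing an induced $K_{\lfloor n/2\rfloor,\lfloor n/2\rfloor}$ needs at least $\lfloor n/2\rfloor$ dimensions.
The largest dot product dimension of a network on $n$ vertices is therefore
\begin{equation}
\max_{|\mathcal V|=n}\rho(\mathcal G)=\Big\lfloor\frac n2\Big\rfloor .
\end{equation}

\end{document}
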